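\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BR}{\mathrm{BayesRegret}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Optimal Bayesian Regret for Online Learning of Minimax Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning a minimax path in a network with $d$ stochastic edges from $T$ rounds of semi-bandit feedback. {\AA}kerblom, Hoseini and Haghir Chehreghani bounded the Bayesian regret of Thompson Sampling for this problem by $\mathcal{O}(d\sqrt{T\log T})$. We show that the same algorithm has regret $\mathcal{O}(\sqrt{dT}+d\sqrt{\log d})$, for every prior and for sub-Gaussian edge noise with any known dependence. For $T\ge d\log d$ this is $\mathcal{O}(\sqrt{dT})$, without logarithmic factors and regardless of the length of the paths. We then obtain the same rate when the variances, or the entire distributions of bounded independent weights, are unknown. Finally, we prove that no algorithm can improve the term $\sqrt{dT}$, and that with sub-Gaussian noise Thompson Sampling cannot avoid the term $d\sqrt{\log d}$.
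\end{abstract}

\section{Introduction}

In road and communication networks, the quality of a route is often decided by its worst link, the \emph{bottleneck}. A route whose bottleneck is as small as possible is called a minimax path. When the link weights are random and their distributions are unknown, an agent has to learn about the links by using them, and it pays for the worst link of every route that it tries.

{\AA}kerblom, Hoseini and Haghir Chehreghani \cite{akerblom} cast this task as a combinatorial semi-bandit problem and apply Thompson Sampling (TS) \cite{thompson} to it. For $d$ independent Gaussian edges with independent Gaussian priors, they prove that the Bayesian regret after $T\ge d$ steps is $\mathcal{O}(d\sqrt{T\log T})$. They describe this bound as tight up to polylogarithmic factors, with reference to \cite{kveton}. The lower bounds of \cite{kveton}, however, concern the \emph{sum} of the selected weights. As we show, they do not carry over to the maximum.

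Other work on nonlinear semi-bandits mostly treats bounded feedback. For Thompson Sampling with Lipschitz rewards, the Bayesian bound of \cite{huyuk} also has a leading term of order $d\sqrt{T\log T}$. For independent arms, bounded monotone rewards and super arms of size at most $m$, the optimistic algorithm of \cite{chen} has regret $\mathcal{O}(\sqrt{mdT\log T})$. The polynomial dependence on $m$ is removed in \cite{merlis,liu} for rewards which are suitably smooth functions of the means. The strongest result we know that applies to bottleneck costs is due to Hu and Ghuge \cite[Theorem 2.9]{hu}. For a large class of monotone problems with independent arms and objective values in $[0,1]$, their optimistic algorithm has regret $\mathcal{O}(\sqrt{dT}\log^{3/2}(2dT))$. This leaves a polylogarithmic gap to the lower bound, and it covers neither Thompson Sampling nor unbounded or dependent weights.

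For ordinary $d$-armed bandits with bounded rewards, Thompson Sampling is known to have Bayesian regret $\mathcal{O}(\sqrt{dT})$ under every prior. Bubeck and Liu \cite{bubeckliu} prove this by sharpening the confidence bound method of \cite{russo}, and Lattimore and Szepesv\'ari \cite{lattimore} prove it with a potential formed from the square roots of the posterior probabilities of optimality. Bubeck and Sellke \cite{bubecksellke} analyze linear semi-bandits one base arm at a time, through the posterior probability that the arm belongs to the best super arm. These analyses concern costs which are linear in the unknown means. The bottleneck of a path, in contrast, is itself selected from among many uncertain edges.

In this paper, we determine the worst-case order of the Bayesian regret of the algorithm of \cite{akerblom}. Theorem~\ref{thm:main} bounds it by $\mathcal{O}(\sqrt{dT}+d\sqrt{\log d})$. For $T\ge d\log d$, this improves on \cite{akerblom} by a factor of $\sqrt{d\log T}$ and is optimal up to a constant (Theorem~\ref{thm:lower}). Our bounds allow dependent edges (Theorem~\ref{thm:main}) or unknown variances (Theorem~\ref{thm:extensions}), two extensions which are suggested in \cite{akerblom}. For bounded independent weights with unknown distributions we obtain $13\sqrt{dT}$ at every horizon, which removes all logarithmic factors from the rate of \cite{hu} for bottleneck costs.

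The analysis uses no confidence bounds. It follows the geometric mean of two posterior probabilities: that an edge is good and lies on the best path, and that the edge is somewhat worse. Square roots of posterior masses contract at a rate given by the Hellinger affinity, an idea used by Walker \cite{walker} to prove posterior consistency. We combine this idea with the square-root potentials of \cite{lattimore} and the arm-by-arm view of \cite{bubecksellke}. The main new step is Lemma~\ref{lem:small}, which controls the errors of all magnitudes together without paying for the number of magnitudes.

\section{Bottleneck Identification Model}

We first fix the notation for networks, and then specify what the agent knows about the edge weights.

\subsection{Minimax paths in a network}

Let $G=(V,E)$ be a directed or undirected graph, possibly with parallel edges, with a source and a distinct target. Each edge is a \emph{base arm}. We write $\mathcal{A}$ for the set of base arms and let $d:=|\mathcal{A}|$. Each path from the source to the target, viewed as a set of edges, is a \emph{super arm}, and $\mathcal{I}$ denotes the set of super arms. Edges which lie on no such path are discarded. Given weights $\bm{X}\in\mathbb{R}^{\mathcal{A}}$, the cost of $\bm{a}\in\mathcal{I}$ is $\max_{i\in\bm{a}}X_i$. The upper bounds below hold for any family $\mathcal{I}$ of nonempty sets which covers $\mathcal{A}$.

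\subsection{Probabilistic models for the edge weights}

An \emph{instance} $\omega$ specifies a distribution $P_\omega$ of $\bm{X}$, with expectation $\mathbb{E}_\omega$. The expected cost of a super arm is
\[
f_\omega(\bm{a}):=\mathbb{E}_\omega\Big[\max_{i\in\bm{a}}X_i\Big].
\]
A random variable $Z$ is $\sigma$-sub-Gaussian if $\E{e^{sZ}}\le e^{s^2\sigma^2/2}$ for all real $s$. We consider three sets of instances.

\begin{description}
\item[Model A (unknown means).] An instance is a vector $\bm{\theta}\in\mathbb{R}^{\mathcal{A}}$, and $\bm{X}=\bm{\theta}+\bm{Z}$. The noise vector $\bm{Z}$ has a known distribution under which each $Z_i$ is $\sigma_i$-sub-Gaussian, with $0<\sigma_i\le1$. The coordinates of $\bm{Z}$ may be dependent.
\item[Model B (unknown means and variances).] An instance is a pair $(\bm{\theta},\bm{\nu})\in\mathbb{R}^{\mathcal{A}}\times(0,1]^{\mathcal{A}}$, and $X_i=\theta_i+\nu_iZ_i$ with independent standard Gaussian $Z_i$.
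\item[Model C (unknown distributions).] An instance is any product distribution on $[0,1]^{\mathcal{A}}$.
\end{description}

In each model, the true instance $\omega^*$ is drawn from a known prior $\lambda$. The prior is arbitrary: it may couple the edges and it need not have any moments. The setting of \cite{akerblom} is the case of Model A with independent $Z_i\sim\mathcal{N}(0,\sigma_i^2)$ and a product of Gaussian priors.

\section{Online Bottleneck Learning Framework}

In each time step $t\in[T]$, the agent selects $\bm{a}_t\in\mathcal{I}$, a fresh vector $\bm{X}_t$ is drawn from $P_{\omega^*}$, and the agent observes $X_{i,t}$ for $i\in\bm{a}_t$. Its performance is measured by
\[
\BR(T):=\E{\sum_{t\in[T]}\Big(f_{\omega^*}(\bm{a}_t)-\min_{\bm{a}\in\mathcal{I}}f_{\omega^*}(\bm{a})\Big)}.
\]

\subsection{Thompson Sampling with the exact objective}

Let $\bm{a}(\omega)$ be a minimizer of $f_\omega$ over $\mathcal{I}$, with ties broken in a fixed order. Algorithm~\ref{alg:ts} is Algorithm 1 of \cite{akerblom}, written for a general prior.

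\begin{algorithm}[ht]
\caption{TS for minimax paths}\label{alg:ts}
\textbf{Input}: Prior $\lambda$
\begin{algorithmic}[1]
\State For every $i\in\mathcal{A}$, play a fixed super arm containing $i$ and record the feedback.\label{line:init}
\For{$t\leftarrow1,\dots,T$}
\State Draw $\tilde\omega_t$ from the posterior distribution of $\omega^*$ given all feedback so far.
\State Play $\bm{a}_t\leftarrow\bm{a}(\tilde\omega_t)$ and observe $X_{i,t}$ for $i\in\bm{a}_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{akerblom}, the plays in line~\ref{line:init} are not counted in the regret. With unbounded means, their cost cannot be bounded independently of the prior. We write $Y_i$ for the feedback of $i$ in the initial play made for $i$.

Let $\F_t$ be the $\sigma$-algebra generated by all plays and feedback before step $t$, including those of line~\ref{line:init}. The property of the algorithm on which we rely is that
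\begin{equation}\label{eq:iid}
\text{given $\F_t$, the instances $\omega^*$ and $\tilde\omega_t$ are independent and identically distributed.}
\end{equation}

\subsection{Regret analysis for unknown means}\label{sec:analysis}

We now state the main result and derive it from a sequence of lemmas. The lemmas are proved in Appendix~\ref{app:upper}. We write $[x]^+:=\max(x,0)$ and $\|\bm{\sigma}\|:=(\sum_i\sigma_i^2)^{1/2}$, so that $\|\bm{\sigma}\|\le\sqrt d$.

\begin{theorem}\label{thm:main}
In Model A, for every prior and every $T\ge1$, Algorithm~\ref{alg:ts} satisfies
\[
\BR(T)\;\le\;44\|\bm{\sigma}\|\sqrt{T}+6d\sqrt{\log(2dT)}\;\le\;50\sqrt{dT}+9d\sqrt{\log(2d)}.
\]
In particular, the Bayesian regret is $\mathcal{O}(\sqrt{dT})$ for $T\ge d\log d$.
\end{theorem}

We begin with a standard identity for posterior sampling \cite{osband}.

\begin{lemma}\label{lem:decomposition}
In all three models, $\BR(T)=\sum_{t\in[T]}\E{f_{\omega^*}(\bm{a}_t)-f_{\tilde\omega_t}(\bm{a}_t)}$.
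\end{lemma}

It therefore suffices to bound how much the sample underestimates the edges which are played. We do this for one edge and one real parameter at a time. Let
\[
\rho(\Delta):=e^{-\Delta^2/8}.
\]
We call a measurable real function $\xi$ of the instance \emph{testable on} $i\in\mathcal{A}$ if, for all $r<s$, there is a measurable $\psi:\mathbb{R}\to(0,\infty)$ such that
\begin{equation}\label{eq:test}
\mathbb{E}_\omega[\psi(X_i)]\le\rho(s-r)\ \text{ if }\xi(\omega)\le r,
\qquad
\mathbb{E}_\omega[1/\psi(X_i)]\le\rho(s-r)\ \text{ if }\xi(\omega)\ge s.
\end{equation}
Tests of this form between composite hypotheses are studied in \cite{goldenshluger}. We need two examples.

\begin{lemma}\label{lem:testable}
The following functions are testable on $i$.
\begin{enumerate}
\item[(a)] $\xi(\omega)=\mathbb{E}_\omega[\phi(X_i)]$, provided that $\phi(X_i)-\xi(\omega)$ is $1$-sub-Gaussian under every $P_\omega$.
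\item[(b)] $\xi(\omega)=2\arcsin\sqrt{P_\omega(X_i>x)}$, for any fixed $x\in\mathbb{R}$.
\end{enumerate}
\end{lemma}

For the next three lemmas, fix a base arm $i$ and a function $\xi$ which is testable on $i$. Define
\[
\chi_t:=\ind{i\in\bm{a}_t},\qquad
\alpha_t:=\E{\chi_t\mid\F_t}=\prob{i\in\bm{a}(\omega^*)\mid\F_t},\qquad
D_t:=\xi(\omega^*)-\xi(\tilde\omega_t).
\]
For a location $z\in\mathbb{R}$ and a scale $\Delta>0$, let
\begin{align*}
p_t(z,\Delta)&:=\prob{i\in\bm{a}(\omega^*),\ \xi(\omega^*)\in[z-\Delta,z]\mid\F_t},\\
q_t(z,\Delta)&:=\prob{\xi(\omega^*)\in[z+\Delta,z+2\Delta]\mid\F_t}.
\end{align*}
The potential at scale $\Delta$, and a function which detects errors of that scale, are
\[
H_t(\Delta):=\frac1\Delta\int_{\mathbb{R}}\sqrt{p_t(z,\Delta)\,q_t(z,\Delta)}\dd z,
\qquad
K_\Delta(x):=\big[1-|x/\Delta-2|\big]^+.
\]

\begin{lemma}\label{lem:potential}
For every $\Delta>0$ and $t\ge1$, almost surely,
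\begin{align}
H_t(\Delta)&\le\sqrt{\alpha_t},\label{eq:size}\\
\E{\chi_tK_\Delta(D_t)\mid\F_t}&\le\sqrt{\alpha_t}\,H_t(\Delta),\label{eq:error}\\
\E{H_{t+1}(\Delta)\mid\F_t,\bm{a}_t}&\le\rho(\Delta)^{\chi_t}H_t(\Delta).\label{eq:contraction}
\end{align}
\end{lemma}

By Eq.~\ref{eq:error}, errors of scale $\Delta$ are unlikely when the potential is small. The other two inequalities give complementary reasons for it to be small. If the edge is rarely played, Eq.~\ref{eq:size} applies, and if it is often played, Eq.~\ref{eq:contraction} makes the potential decay. The two regimes meet where $\Delta$ is of order $1/\sqrt{t\alpha_t}$. The proof of the next lemma charges step $t$ only for scales up to this order. After integration over $\Delta$, the probability $\alpha_t$ cancels from the charge, and no logarithm arises.

\begin{lemma}\label{lem:small}
$\displaystyle\sum_{t\in[T]}\sqrt t\;\E{\chi_tD_t^2\,\ind{0<D_t\le7/2}}\le300\sqrt T$.
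\end{lemma}

We use this lemma together with the Cauchy--Schwarz inequality. Since $\sum_{t\in[T]}t^{-1/2}\le2\sqrt T$, any nonnegative random variables $S_t$ satisfy
\begin{equation}\label{eq:cs}
\sum_{t\in[T]}\E{\sqrt{S_t}}\le\Big(2\sqrt T\sum_{t\in[T]}\sqrt t\;\E{S_t}\Big)^{1/2}.
\end{equation}

Large errors need separate treatment because the weights are unbounded. Let
\[
R_t:=\ind{i\in\bm{a}_s\text{ for some }s\text{ with }d<s<t}
\]
indicate that the edge has already been revisited after step $d$.

\begin{lemma}\label{lem:large}
$\displaystyle\sum_{t\in[T]}\E{R_t\chi_tD_t\,\ind{D_t>7/2}}\le19\sqrt{T/d}$.
\end{lemma}

Few steps are left out by this lemma, and for those a crude estimate is enough.

\begin{lemma}\label{lem:crude}
In Models A and B, the variable $W:=\max_{t\in[T],\,i\in\mathcal{A}}[\theta_i^*-\tilde\theta_{i,t}]^+$ satisfies $\E{W}\le2\sqrt{2\log(2dT)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
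By Lemma~\ref{lem:testable}(a), the function $\theta_i/\sigma_i$ is testable on $i$. Write $\chi_{i,t}$, $R_{i,t}$ and $D_{i,t}=(\theta^*_i-\tilde\theta_{i,t})/\sigma_i$ for the corresponding variables. As observed in \cite{akerblom}, evaluating both costs with the same noise vector gives
\begin{equation}\label{eq:lipschitz}
f_{\bm{\theta}^*}(\bm{a}_t)-f_{\tilde{\bm{\theta}}_t}(\bm{a}_t)\le\max_{i\in\bm{a}_t}\,(\theta^*_i-\tilde\theta_{i,t}).
\end{equation}
Call step $t$ \emph{exceptional} if $R_{i,t}=0$ for some $i\in\bm{a}_t$. After step $d$, each base arm can make at most one step exceptional, so there are at most $2d$ exceptional steps. In such a step, the right side of Eq.~\ref{eq:lipschitz} is at most $W$. In every other step, it is at most
\[
\sqrt{S_t}+\sum_{i\in\mathcal{A}}\sigma_iR_{i,t}\chi_{i,t}D_{i,t}\ind{D_{i,t}>7/2},
\qquad
S_t:=\sum_{i\in\mathcal{A}}\sigma_i^2\chi_{i,t}D_{i,t}^2\ind{0<D_{i,t}\le7/2}.
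\]
Lemmas~\ref{lem:small}, \ref{lem:large} and \ref{lem:crude}, Eq.~\ref{eq:cs} and the inequality $\sum_i\sigma_i\le\sqrt d\,\|\bm{\sigma}\|$ now give
\begin{align}
\sum_{t\in[T]}\E{\max_{i\in\bm{a}_t}(\theta^*_i-\tilde\theta_{i,t})}
&\le\|\bm{\sigma}\|\sqrt{600T}+19\sqrt{T/d}\sum_{i\in\mathcal{A}}\sigma_i+4d\sqrt{2\log(2dT)}\nonumber\\
&\le44\|\bm{\sigma}\|\sqrt T+6d\sqrt{\log(2dT)}\nonumber\\
&\le50\sqrt{dT}+9d\sqrt{\log(2d)}.\label{eq:means}
\end{align}
The last line uses $\log(2dT)\le2\log(2d)+T/d$. Lemma~\ref{lem:decomposition} completes the proof.
\end{proof}

\subsection{Regret analysis for unknown variances and distributions}

Lemma~\ref{lem:small} bounds squared errors, so it also applies to costs which are Lipschitz only in the Euclidean norm. This allows us to drop the assumption that the noise distribution is known.

\begin{theorem}\label{thm:extensions}
For every prior and every $T\ge1$, Algorithm~\ref{alg:ts} satisfies
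\begin{enumerate}
\item[(a)] $\BR(T)\le200\sqrt{dT}+9d\sqrt{\log(2d)}$ in Model B;
\item[(b)] $\BR(T)\le13\sqrt{dT}$ in Model C, even if line~\ref{line:init} is omitted.
\end{enumerate}
\end{theorem}

For part (a), we recover each standard deviation from the characteristic function of the weight, whose real and imaginary parts are testable. For part (b), we write the expected bottleneck as an integral of exceedance probabilities and apply Lemma~\ref{lem:small} at every threshold. The Euclidean Lipschitz bound used there is closely related to the Gini-weighted smoothness of \cite{merlis} and the Hellinger stability bound of \cite{hu}. Both proofs are in Appendix~\ref{app:extensions}.

Since the prior is arbitrary, minimax duality (as in \cite{bdkp}) turns part (b) into a guarantee for every fixed instance, which is the form of the bound in \cite{hu}. The resulting policy is not explicit, whereas that of \cite{hu} is efficient given an oracle.

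\begin{corollary}\label{cor:minimax}
For every network and every $T\ge1$, there is a randomized policy whose expected regret is at most $13\sqrt{dT}+1$ on every instance of Model C.
\end{corollary}

\subsection{Thompson Sampling with the approximate objective}

Our results do not make $\bm{a}(\omega)$ easier to compute. To avoid this computation, Algorithm 2 of \cite{akerblom} replaces $f_{\bm{\theta}}$ by $\tilde f_{\bm{\theta}}(\bm{a}):=\max_{i\in\bm{a}}\theta_i$, which a variant of Dijkstra's algorithm can minimize. Its regret with respect to $\tilde f$ is studied experimentally in \cite{akerblom}. The analysis above bounds it as well.

\begin{corollary}\label{cor:approx}
The bounds of Theorem~\ref{thm:main} remain true if $f$ is replaced by $\tilde f$ both in Algorithm~\ref{alg:ts} and in the definition of the regret.
\end{corollary}

Indeed, Lemmas~\ref{lem:potential}--\ref{lem:crude} hold for any fixed measurable rule $\omega\mapsto\bm{a}(\omega)$, while Eq.~\ref{eq:lipschitz} and the proof of Lemma~\ref{lem:decomposition} apply to $\tilde f$ without change.

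\section{Lower Bounds}

A \emph{minimal cut} is a set of edges which meets every path in $\mathcal{I}$ and has no proper subset with this property. The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ such that the following statements hold in Model A.
\begin{enumerate}
\item[(a)] Let $T\ge d\ge d_0$. On $d$ parallel edges with independent standard Gaussian noise, there is a product of Gaussian priors under which Algorithm~\ref{alg:ts} has $\BR(T)\ge c\sqrt{dT}$.
\item[(b)] Suppose that the network has a minimal cut of size $k\ge66$, that the noise is independent standard Gaussian, and that $T\ge k^2d$. There is a prior under which every algorithm has $\BR(T)\ge c\sqrt{kT}$, even if it receives the feedback of line~\ref{line:init} for free. For $k=d$ parallel edges, $T\ge d$ suffices.
\item[(c)] Let $T\ge d\ge2$. There are a network with $d$ edges, independent $1$-sub-Gaussian noise, a product prior and a choice of initial plays for which Algorithm~\ref{alg:ts} has $\BR(T)\ge c\,d\sqrt{\log d}$.
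\end{enumerate}
\end{theorem}

By parts (a) and (c), the worst-case Bayesian regret of Algorithm~\ref{alg:ts} in Model A is
\[
\Theta\big(\sqrt{dT}+d\sqrt{\log d}\big)\qquad\text{for all }T\ge d\ge d_0.
\]
Part (a) stays within the Gaussian assumptions of \cite{akerblom}, so under those assumptions the worst case is $\Theta(\sqrt{dT})$ for $T\ge d\log d$. The noise in part (c) is not Gaussian. For Gaussian noise and $d\le T<d\log d$, our upper and lower bounds differ by a factor of at most $\mathcal{O}(\sqrt{\log d})$.

Part (b) extends the classical lower bound of \cite{auer} to networks with long paths. Consider, for example, an undirected $r\times r$ grid, with the source in the first column and the target in the last. Put the first column, together with the vertices of the odd rows outside the last column, on one side, and all other vertices on the other side. Both sides are connected, so the edges between them form a minimal cut. It contains at least $(r-1)(r-2)$ of the $2r(r-1)$ edges. Hence $\sqrt{dT}$ is the optimal rate on large grids at long horizons.

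The rate is also optimal in the other two models. Model B contains the instances of part (b). Model C contains the $d$-armed Bernoulli bandit, for which the lower bound $\Omega(\sqrt{dT})$ holds for $T\ge d\ge2$ \cite{auer,bubeckliu}.

\section{Conclusion}

We have shown that Thompson Sampling learns minimax paths with Bayesian regret of the optimal order $\sqrt{dT}$ once $T\ge d\log d$, and at every horizon if the weights are bounded and independent. The bounds hold for all priors. They follow from one estimate on the squared errors of the posterior samples, which does not involve the cost function. We have not determined the exact additive term for Gaussian noise, nor the optimal rate on individual networks whose minimal cuts are all much smaller than $d$.

\appendix

\section{Technical Details of the Upper Bounds}

\subsection{Proofs of the lemmas}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:decomposition}]
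Let $g(\omega):=\min_{\bm{a}\in\mathcal{I}}f_\omega(\bm{a})$. Since $f_{\tilde\omega_t}(\bm{a}_t)=g(\tilde\omega_t)$, the regret of step $t$ equals
\[
\big(f_{\omega^*}(\bm{a}_t)-f_{\tilde\omega_t}(\bm{a}_t)\big)+\big(g(\tilde\omega_t)-g(\omega^*)\big).
\]
We show that the second term is integrable with mean zero. In Model C, $g$ is bounded, and this follows from Eq.~\ref{eq:iid}. In Models A and B, let $g_0:=\min_{\bm{a}\in\mathcal{I}}\max_{i\in\bm{a}}Y_i$, which is $\F_1$-measurable. Then
\[
|g(\omega^*)-g_0|\le\max_i|\theta_i^*-Y_i|+\E{\max_i|Z_i|},
\]
so $g(\omega^*)-g_0$ is integrable. By Eq.~\ref{eq:iid}, $g(\tilde\omega_t)-g_0$ has the same distribution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:testable}]
Fix $r<s$ and let $\Delta:=s-r$.

(a) Take $\psi(w):=\exp\big(\frac\Delta2(\phi(w)-\frac{r+s}2)\big)$. If $\xi(\omega)\le r$, then
\[
\mathbb{E}_\omega[\psi(X_i)]\le\exp\Big(\frac\Delta2\Big(\xi(\omega)-\frac{r+s}2\Big)+\frac{\Delta^2}8\Big)\le\rho(\Delta).
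\]
The second condition in Eq.~\ref{eq:test} is symmetric.

(b) Here $\xi$ takes values in $[0,\pi]$. If $r<0$ or $s>\pi$, one of the two conditions is void, and a constant $\psi$ satisfies the other. Otherwise $\Delta\le\pi$. Since $\cos y<e^{-y^2/2}$ on $(0,\pi/2]$, we can choose $r<r'<s'<s$ with $\cos((s'-r')/2)\le\rho(\Delta)$. Let $v:=\sin^2(r'/2)$ and $v':=\sin^2(s'/2)$, so that $0<v<v'<1$. Take
\[
\psi(w):=\sqrt{v'/v}\ \text{ for }w>x,\qquad\psi(w):=\sqrt{(1-v')/(1-v)}\ \text{ for }w\le x.
\]
As functions of $u:=P_\omega(X_i>x)$, the mean of $\psi(X_i)$ is increasing and the mean of $1/\psi(X_i)$ is decreasing. The first at $u=v$ and the second at $u=v'$ both equal
\[
\sqrt{vv'}+\sqrt{(1-v)(1-v')}=\cos\frac{s'-r'}2\le\rho(\Delta).
\]
Finally, $\xi(\omega)\le r$ implies $u\le v$, and $\xi(\omega)\ge s$ implies $u\ge v'$.
\end{proof}

In the next three proofs, we omit the arguments $z$ and $\Delta$ where they are fixed. These proofs do not use line~\ref{line:init} of the algorithm.

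\begin{proof}[Proof of Lemma~\ref{lem:potential}]
By Fubini's theorem, $\int p_t\dd z=\alpha_t\Delta$ and $\int q_t\dd z=\Delta$. The Cauchy--Schwarz inequality gives Eq.~\ref{eq:size}.

By Eq.~\ref{eq:iid}, $p_tq_t$ is the conditional probability, given $\F_t$, that $i\in\bm{a}_t$ and
\[
z\in[\xi(\tilde\omega_t),\,\xi(\tilde\omega_t)+\Delta]\cap[\xi(\omega^*)-2\Delta,\,\xi(\omega^*)-\Delta].
\]
These two intervals have length $\Delta$ and differ by a shift of $D_t-2\Delta$. Their intersection therefore has length $\Delta K_\Delta(D_t)$. Since $p_tq_t\le\alpha_t$, we get
\[
\E{\chi_tK_\Delta(D_t)\mid\F_t}=\frac1\Delta\int p_tq_t\dd z\le\sqrt{\alpha_t}\,H_t,
\]
which is Eq.~\ref{eq:error}.

For Eq.~\ref{eq:contraction}, fix $z$, and let $U$ and $U'$ be the events in the definitions of $p_t$ and $q_t$. They depend only on $\omega^*$. By Eq.~\ref{eq:iid}, their conditional probabilities given $(\F_t,\bm{a}_t)$ are still $p_t$ and $q_t$. Take $\psi$ from Eq.~\ref{eq:test} with $r=z$ and $s=z+\Delta$, and let $\Psi:=\psi(X_{i,t})^{\chi_t}$. This variable is $\F_{t+1}$-measurable. Given $(\F_t,\bm{a}_t,\omega^*)$, the vector $\bm{X}_t$ has distribution $P_{\omega^*}$. Hence
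\begin{align*}
\E{\Psi p_{t+1}\mid\F_t,\bm{a}_t}&=\E{\Psi\mathbf{1}_U\mid\F_t,\bm{a}_t}\le\rho^{\chi_t}p_t,\\
\E{\Psi^{-1}q_{t+1}\mid\F_t,\bm{a}_t}&=\E{\Psi^{-1}\mathbf{1}_{U'}\mid\F_t,\bm{a}_t}\le\rho^{\chi_t}q_t.
\end{align*}
By the Cauchy--Schwarz inequality, $\E{\sqrt{p_{t+1}q_{t+1}}\mid\F_t,\bm{a}_t}\le\rho^{\chi_t}\sqrt{p_tq_t}$. It remains to integrate over $z$.
\end{proof}

Lemmas~\ref{lem:small} and \ref{lem:large} share two ingredients. First, fix $\Delta>0$ and a number $b$ with $0<b\le\sqrt{1-\rho(\Delta)}$. Averaging Eq.~\ref{eq:contraction} over $\bm{a}_t$ gives
\begin{equation}\label{eq:drift}
\E{H_{t+1}\mid\F_t}\le(1-b^2\alpha_t)H_t.
\end{equation}
With $y_t:=b\sqrt{t\alpha_t}$, it follows that $t\,\E{H_{t+1}}-(t-1)\E{H_t}\le\E{(1-y_t^2)H_t}$. Summing over $t$, we obtain for every $n\ge1$
\begin{equation}\label{eq:telescope}
0\le n\,\E{H_{n+1}}\le\sum_{t\in[n]}\E{(1-y_t^2)H_t}.
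\end{equation}
Second, for $x>0$, the function $\Delta\mapsto K_\Delta(x)$ equals $3-x/\Delta$ on $[x/3,x/2]$, equals $x/\Delta-1$ on $[x/2,x]$, and vanishes elsewhere. Therefore
\begin{equation}\label{eq:tent}
\int_{x/3}^x\Delta K_\Delta(x)\dd\Delta=\frac{x^2}6,
\qquad
\int_{x/3}^xK_\Delta(x)\dd\Delta=x\log\frac43.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $0<\Delta\le7/2$. Since $1-e^{-x}\ge x/2$ for $0\le x\le49/32$, we may take $b=\Delta/4$. Define $h(y):=[y+\frac23(1-y^2)]^+$ for $y\ge0$. This function vanishes for $y\ge2$, and $\int_0^2h(y)\dd y=14/9$. We have
\begin{align*}
\frac\Delta4\sum_{t\in[T]}\sqrt t\;\E{\chi_tK_\Delta(D_t)}
&\le\sum_{t\in[T]}\E{y_tH_t}&&\text{(by Eq.~\ref{eq:error})}\\
&\le\sum_{t\in[T]}\E{\big(y_t+\tfrac23(1-y_t^2)\big)H_t}&&\text{(by Eq.~\ref{eq:telescope})}\\
&\le\sum_{t\in[T]}\E{\sqrt{\alpha_t}\;h\big(\Delta\sqrt{t\alpha_t}/4\big)}&&\text{(by Eq.~\ref{eq:size}).}
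\end{align*}
We integrate both sides over $\Delta\in(0,7/2]$. By Eq.~\ref{eq:tent}, the integral of the left side is at least $1/24$ times the sum in the lemma. On the right side, $\alpha_t$ does not depend on $\Delta$. The integrand vanishes if $\alpha_t=0$, and otherwise
\[
\int_0^\infty\sqrt{\alpha_t}\;h\big(\Delta\sqrt{t\alpha_t}/4\big)\dd\Delta=\frac4{\sqrt t}\cdot\frac{14}9.
\]
The sum in the lemma is thus at most $24\cdot\frac{56}9\cdot2\sqrt T\le300\sqrt T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Since $R_t=0$ for $t\le d+1$, we may assume that $T>d+1$. Fix $\Delta>0$ and take $b=\sqrt{1-\rho}$. By Eq.~\ref{eq:size},
\[
(1-y_t^2)H_t\le\frac{y_t[1-y_t^2]^+}{b\sqrt t}\le\frac{2}{3\sqrt3\,b\sqrt t}.
\]
Eq.~\ref{eq:telescope} with $n=d$ therefore gives $\E{H_{d+1}}\le0.77/(b\sqrt d)$.

For $t>d$, let $M_t:=\rho^{1-R_t}H_t$, which is $\F_t$-measurable. If $R_t=0$, then $R_{t+1}=\chi_t$, and Eq.~\ref{eq:contraction} gives $\E{M_{t+1}\mid\F_t,\bm{a}_t}\le\rho^{1-\chi_t}\rho^{\chi_t}H_t=M_t$. If $R_t=1$, then $R_{t+1}=1$, and Eq.~\ref{eq:drift} applies. In both cases,
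\[
\E{M_{t+1}\mid\F_t}\le M_t-b^2R_t\alpha_tH_t.
\]
Let $\mu:=\E{M_{d+1}}=\rho\,\E{H_{d+1}}$. It follows that $\E{R_tH_t}\le\E{M_t}\le\mu$ for all $t>d$, and that $\sum_t\E{R_t\alpha_tH_t}\le\mu/b^2$. By Eq.~\ref{eq:error} and the Cauchy--Schwarz inequality,
\[
\sum_{t\in[T]}\E{R_t\chi_tK_\Delta(D_t)}
\le\sum_{t\in[T]}\E{R_t\sqrt{\alpha_t}H_t}
\le\frac{\mu\sqrt T}b
\le\frac{0.77\rho}{1-\rho}\sqrt{\frac Td}
\le\frac{6.16}{\Delta^2}\sqrt{\frac Td},
\]
where we used $\rho/(1-\rho)=1/(e^{\Delta^2/8}-1)\le8/\Delta^2$. We integrate over $\Delta\ge7/6$. This range contains $[x/3,x]$ whenever $x>7/2$. By Eq.~\ref{eq:tent}, the sum in the lemma is at most
\[
\frac{6.16\cdot(6/7)}{\log(4/3)}\sqrt{T/d}\le19\sqrt{T/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
We have $W\le\max_i[\theta_i^*-Y_i]^++\max_{t,i}[Y_i-\tilde\theta_{i,t}]^+$. Each $\theta^*_i-Y_i$ is $1$-sub-Gaussian. As $Y_i$ is $\F_t$-measurable, Eq.~\ref{eq:iid} shows that $Y_i-\tilde\theta_{i,t}$ has the same distribution as $Y_i-\theta_i^*$, so it is $1$-sub-Gaussian too. The expected maximum of $n$ such variables, dependent or not, is at most $\sqrt{2\log n}$. Each of the two maxima involves at most $2dT$ variables, counting the constant $0$.
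\end{proof}

\subsection{Proofs for unknown variances and distributions}\label{app:extensions}

\begin{proof}[Proof of Theorem~\ref{thm:extensions}(a)]
For any real numbers $c_i$, we have $\E{\max_ic_iZ_i}\le\E{\sum_ic_i^2Z_i^2}^{1/2}=(\sum_ic_i^2)^{1/2}$. Evaluating both costs with the same $\bm{Z}$ therefore gives
\[
f_{\omega^*}(\bm{a}_t)-f_{\tilde\omega_t}(\bm{a}_t)\le\max_{i\in\bm{a}_t}(\theta_i^*-\tilde\theta_{i,t})+\Big(\sum_{i\in\bm{a}_t}(\nu_i^*-\tilde\nu_{i,t})^2\Big)^{1/2}.
\]
The function $\theta_i$ is testable on $i$ by Lemma~\ref{lem:testable}(a). The derivation of Eq.~\ref{eq:means}, with all $\sigma_i=1$, thus bounds the contribution of the first term.

For the second term, let $\varphi_{\omega,i}(u)$ be the characteristic function of $X_i$ under $P_\omega$, so that $|\varphi_{\omega,i}(u)|=e^{-u^2\nu_i^2/2}$. For $0<\nu\le1$,
\[
-\frac{\mathrm{d}}{\mathrm{d}\nu}\int_1^\infty e^{-u^2\nu^2/2}\,\frac{\mathrm{d}u}{u^2}=\int_\nu^\infty e^{-s^2/2}\dd s\ge\frac13.
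\]
Since $u^{-2}\,\mathrm{d}u$ is a probability measure on $[1,\infty)$, the triangle inequality and Jensen's inequality yield
\[
(\nu_i^*-\tilde\nu_{i,t})^2\le9\int_1^\infty|\varphi_{\omega^*,i}(u)-\varphi_{\tilde\omega_t,i}(u)|^2\,\frac{\mathrm{d}u}{u^2}.
\]
For fixed $u$, consider the four functions $\xi(\omega)=\pm\mathbb{E}_\omega[\cos(uX_i)]$ and $\xi(\omega)=\pm\mathbb{E}_\omega[\sin(uX_i)]$. They are testable on $i$ by Hoeffding's lemma and Lemma~\ref{lem:testable}(a). Their errors $D_t$ are at most $2$, and the four values of $([D_t]^+)^2$ add up to the squared modulus above. Lemma~\ref{lem:small} gives
\[
\sum_{t\in[T]}\sqrt t\;\E{\sum_{i\in\bm{a}_t}(\nu_i^*-\tilde\nu_{i,t})^2}\le9\cdot4\cdot300\,d\sqrt T.
\]
By Eq.~\ref{eq:cs}, the second term contributes at most $\sqrt{21600\,dT}\le147\sqrt{dT}$. Lemma~\ref{lem:decomposition} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extensions}(b)]
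For $\bm{\xi}\in[0,\pi]^{\mathcal{A}}$, put $u_i:=\sin^2(\xi_i/2)$ and $\Gamma_{\bm{a}}(\bm{\xi}):=1-\prod_{i\in\bm{a}}(1-u_i)$. With $\xi_i^x(\omega):=2\arcsin\sqrt{P_\omega(X_i>x)}$, independence gives
\[
f_\omega(\bm{a})=\int_0^1\Gamma_{\bm{a}}(\bm{\xi}^x(\omega))\dd x.
\]
For $i\in\bm{a}$, we have $\partial\Gamma_{\bm{a}}/\partial\xi_i=\sqrt{u_i(1-u_i)}\prod_{j\in\bm{a}\setminus\{i\}}(1-u_j)\ge0$. Hence
\[
\|\nabla\Gamma_{\bm{a}}\|^2=\Big(\prod_{j\in\bm{a}}(1-u_j)\Big)\Big(\sum_{i\in\bm{a}}u_i\prod_{j\in\bm{a}\setminus\{i\}}(1-u_j)\Big)\le\frac14,
\]
because the two factors are the probabilities of disjoint events: no success, and exactly one success, in independent trials with success probabilities $u_j$. Monotonicity and this gradient bound imply
\[
\Gamma_{\bm{a}_t}(\bm{\xi}^x(\omega^*))-\Gamma_{\bm{a}_t}(\bm{\xi}^x(\tilde\omega_t))\le\frac12\Big(\sum_{i\in\bm{a}_t}\big([\xi_i^x(\omega^*)-\xi_i^x(\tilde\omega_t)]^+\big)^2\Big)^{1/2}.
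\]
Each $\xi_i^x$ is testable on $i$ by Lemma~\ref{lem:testable}(b), and its errors are at most $\pi<7/2$. By Lemma~\ref{lem:small} and Eq.~\ref{eq:cs}, the expectation of the right side, summed over $t$, is at most $\frac12\sqrt{600\,dT}\le13\sqrt{dT}$. We integrate over $x\in[0,1]$ and apply Lemma~\ref{lem:decomposition}. The initial plays have not been used.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Let the agent round every observed weight up to a multiple of $1/T$. Rounding raises each expected cost by an amount in $[0,1/T]$, so it changes the regret by at most $1$. For the rounded problem, there are finitely many deterministic policies. Assign to each rounded instance the vector of their expected regrets. These vectors form a compact set, being a continuous image of a product of simplices, so their convex hull is compact as well.

Every point of the hull is the vector of Bayesian regrets under some finitely supported prior. For that prior, Thompson Sampling without initial plays is a mixture of deterministic policies. By Theorem~\ref{thm:extensions}(b), some coordinate of the point is therefore at most $13\sqrt{dT}$. The minimax theorem for bilinear functions on compact convex sets now provides a single mixture of policies whose regret is at most $13\sqrt{dT}$ on every rounded instance.
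\end{proof}

\section{Technical Details of the Lower Bounds}\label{app:lower}

Let $N_t(i)$ be the number of steps among $1,\dots,t$ in which base arm $i$ is played. Parts (a) and (b) of Theorem~\ref{thm:lower} rest on a version of the change-of-measure argument of \cite{auer} for exchangeable priors.

\begin{lemma}\label{lem:swap}
Consider Model A with independent standard Gaussian noise, and a set $C$ of $k$ base arms. Suppose that the means outside $C$ are fixed, and that $(\theta_i^*)_{i\in C}$ is exchangeable with an almost surely unique minimizer $I$. Let $J$ be uniform on $C$ and independent of everything else. If $n\ge1$ is an integer and the initial plays observe each arm of $C$ at most $n$ times, then every algorithm satisfies
\[
\prob{N_T(I)\ge n}\le\frac2{kn}\E{\sum_{i\in C}N_T(i)}+\sqrt n\;\E{\theta_J^*-\theta_I^*}.
\]
\end{lemma}

\begin{proof}
Fix a mean vector $\bm{\theta}$ with minimizer $i$ in $C$, and fix $j\in C\setminus\{i\}$. Let $\bm{\theta}^{ij}$ be obtained by exchanging the coordinates $i$ and $j$. Stop the interaction at the first step $t$ with $\max(N_t(i),N_t(j))=n$, or at $T$ if there is none. Let $B$ be the event that the count of $i$ equals $n$ at that time.

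The stopped history contains at most $2n$ observations of each of the two arms. By the chain rule, the Kullback--Leibler divergence between its distributions under $\bm{\theta}$ and $\bm{\theta}^{ij}$ is at most $2n(\theta_j-\theta_i)^2$. We have $B\subseteq\{N_T(i)\ge n\}\subseteq B\cup\{N_T(j)\ge n\}$. Pinsker's inequality, applied to $B$, thus gives
\[
\Pr\nolimits_{\bm{\theta}}\{N_T(i)\ge n\}\le\Pr\nolimits_{\bm{\theta}^{ij}}\{N_T(i)\ge n\}+\Pr\nolimits_{\bm{\theta}}\{N_T(j)\ge n\}+\sqrt n\,(\theta_j-\theta_i).
\]
This inequality also holds, trivially, for $j=i$. By exchangeability, the pair $((\bm{\theta}^*)^{IJ},I)$ has the same distribution as $(\bm{\theta}^*,J)$. After averaging over $(\bm{\theta}^*,J)$, both probabilities on the right therefore become $\prob{N_T(J)\ge n}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
On parallel edges, we identify each path with its only edge, whose expected cost is its mean. Let $m_d$ be the expected maximum of $d$ independent standard Gaussian variables. Put $n:=\lceil16T/d\rceil\le17T/d$, and let the means be independent $\mathcal{N}(0,\varsigma^2)$ with $\varsigma:=1/(8m_d\sqrt n)$. Lemma~\ref{lem:swap} with $C=\mathcal{A}$ gives $\prob{N_T(I)\ge n}\le1/8+1/8$. We discard three kinds of steps.
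\begin{itemize}
\item Steps with $N_{t-1}(\bm{a}_t)\ge n$. By Eq.~\ref{eq:iid}, this event has the same probability as $N_{t-1}(I)\ge n$. There are thus at most $T/4$ such steps in expectation.
\item Steps with $N_{t-1}(\bm{a}_t)<n$ and $\theta^*_{\bm{a}_t}<-3\varsigma$. In expectation, there are at most $nd\,\Phi(-3)\le T/8$ of them, where $\Phi$ is the standard Gaussian distribution function.
\item All steps, if $\theta_I^*>-\varsigma(m_d/2+3)$. This event has probability at most $1/8$ for large $d$, since $m_d\to\infty$ and the maximum of independent standard Gaussian variables has variance at most $1$.
\end{itemize}
At least $T/2$ steps remain in expectation, and each has regret at least $\varsigma m_d/2=1/(16\sqrt n)$. Hence $\BR(T)\ge T/(32\sqrt n)\ge\sqrt{dT}/132$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $C$ be the cut. Put $n:=\lceil32T/k\rceil$ and $\epsilon:=1/(8\sqrt n)$, and note that $d\le n\le33T/k\le T/2$. Choose $I$ uniformly from $C$. Give mean $-\epsilon$ to $I$, mean $0$ to the other edges of $C$, and mean $-L$ to all edges outside $C$.

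By minimality, some path meets $C$ only in $I$, and its expected cost tends to $-\epsilon$ as $L\to\infty$. Fix $L$ so large that the optimal cost is at most $-\epsilon/2$ for every value of $I$. A path which avoids $I$ contains an edge of mean $0$, so its regret is at least $\epsilon/2$. The expected maximum of two independent standard Gaussian variables is $1/\sqrt\pi$. A path with two or more edges in $C$ therefore has regret at least $1/\sqrt\pi-\epsilon/2\ge1/2$.

If the algorithm plays paths of the latter kind more than $T/k$ times in expectation, its regret is at least $T/(2k)\ge\sqrt{kT}/2$, because $T\ge k^3$. Otherwise $\E{\sum_{i\in C}N_T(i)}\le2T$, and Lemma~\ref{lem:swap} gives $\prob{N_T(I)\ge n}\le1/4$. In that case,
\[
\BR(T)\ge\frac34\cdot\frac T2\cdot\frac\epsilon2\ge\frac{\sqrt{kT}}{250}.
\]
On parallel edges, no path has two edges in $C$ and the initial plays observe each edge once. The conditions $T\ge k^3$ and $n\ge d$ are then not needed, and $T\ge d$ suffices.
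\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $k:=\lfloor d/2\rfloor$, $\eta:=1/(8d)$ and $\ell:=\frac12\sqrt{\log(4d)}$. The noise of each edge equals $2\ell$ or $-2\ell$ with probability $\eta$ each, and $0$ otherwise. Its odd moments vanish, and for $r\ge1$ its moment of order $2r$ is
\[
2\eta(4\ell^2)^r\le2\eta\,e^{4\ell^2}r!=r!\le(2r-1)!!.
\]
Comparison with the Gaussian moments shows that the noise is $1$-sub-Gaussian.

The network is a chain of $k$ pairs of parallel edges $(e_j,e_j')$. Each $e_j$ has mean $0$, and the means of the $e_j'$ are independent and uniform on $\{-\ell,\ell\}$. The path $\{e_1,\dots,e_k\}$ has expected cost at most $2\ell k\eta\le\ell/8$. Every path with an edge of mean $\ell$ therefore has regret at least $7\ell/8$. If $d$ is odd, we add an edge of known mean $\ell$ from the source to the target, which is never optimal. We choose the initial plays so that each $e_j'$ is observed exactly once.

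On $[-\ell,\ell]$, the expected cost of a path is strictly increasing in the mean of each of its edges, since that edge is the unique bottleneck with positive probability. The algorithm thus selects, in each pair, the edge with the smaller sampled mean. In particular, the pairs evolve independently.

With probability $(1-2\eta)/2\ge3/8$, both the mean and the initial observation of $e_j'$ equal $\ell$. Given this observation, the posterior probability of the mean $-\ell$ is $\beta:=\eta/(1-\eta)\in[\eta,2\eta]$, and it stays so until $e_j'$ is played again. Fix $t\le d$. The probability that $e_j'$ has mean $\ell$ and is played in step $t$ is then at least
\[
\tfrac38\,\beta(1-\beta)^{t-1}\ge\tfrac38\,\eta\,(1-2\eta d)\ge\eta/4.
\]
By independence, this happens for some $j$ with probability at least $1-e^{-k\eta/4}\ge1-e^{-1/96}$, where we used $k\ge d/3$. Summing over $t\le d$ gives
\[
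\BR(T)\ge\tfrac7{16}\big(1-e^{-1/96}\big)\,d\sqrt{\log(4d)}.\qedhere
\]
\end{proof}

\end{document}
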